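# Lower Bounds for Rounding Geometric Medians within the Fractional Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Vitter round the linear program for the median problem by opening medians whose fractional value may be zero, and they regard this freedom as essential. We study what is lost without it. Let $s$ be the fractional optimum for a distance bound $D$, and require all medians to lie in the support of an optimal fractional solution. In Euclidean space of any fixed dimension $d\ge4$, the worst-case number of medians is then $\Theta(s\log(1/\delta))$ for total distance $(1+\delta)D$, and $\Theta(s\log s)$ for total distance $D$. The lower bounds hold on instances where $s+1$ medians, just one of them outside the support, achieve total distance below $D$. In the plane, $O(s)$ medians from the support always achieve total distance at most $D$. In three dimensions this fails: we prove lower bounds of $\Omega(s\log\log(1/\delta))$ and $\Omega(s\log\log s)$, which we do not know to be tight.

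**Keywords:** median, clustering, linear programming, rounding, integrality gap, $\epsilon$-net, Euclidean space.

## 1 Introduction

Let $V$ be a set of $n$ vertices in a metric space with distances $c_{ij}$. For $U\subseteq V$, write $\mathrm{cost}(U)=\sum_{i\in V}\min_{j\in U}c_{ij}$. The *median problem* asks for a smallest $U$ whose cost is at most a given bound $D$. Let $s$ denote the optimal value of its linear program relaxation, which is written out in Section 2.

In fixed dimension $d$, Lin and Vitter [8] obtain cost at most $(1+\delta)D$ from $O(\delta^{-d-1}s)$ medians. Unlike earlier rounding methods [9,13], their algorithm may open a vertex whose fractional value is zero. They attribute its success to this feature, but do not prove that it is needed.

We show that it is needed for any improvement of their factor $\delta^{-d-1}$ to $o(\log(1/\delta))$ when $d\ge4$. Let $S$ be the set of vertices that have positive value in at least one optimal fractional solution. Our lower bounds apply to all subsets of $S$, so they do not depend on running time or on which optimum is rounded. Sections 2, 3, and 4 prove the three theorems below in turn.

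**Theorem 1** *There is an absolute constant $\kappa>1$ with the following property. For all integers $\beta,k\ge1$, there is an instance in $\mathbb R^4$ with at most $k\kappa^\beta$ vertices, whose fractional optimum is an integer $s\ge2^\beta k$, such that:*

*(a) Every $U\subseteq S$ with $\mathrm{cost}(U)\le(1+1/\kappa^{\beta})D$ has $|U|>\beta s$.*

*(b) Some set of $s+k$ vertices, only $k$ of them outside $S$, has cost less than $D$.*

Thus rounding within the support needs $\Omega(s\log(1/\delta))$ medians for cost $(1+\delta)D$, even when $s$ is arbitrarily large compared with $1/\delta$. Taking $k=1$ shows that it needs $\Omega(s\log n)$ medians for cost $D$. On that instance, setting a single zero variable to 1 reduces the number to $s+1$.

The loss is already unbounded in three dimensions:

**Theorem 2** *Theorem 1 holds in $\mathbb R^3$ if both occurrences of $\kappa^\beta$ are replaced by $2^{\kappa^\beta}$.*

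The following upper bounds show that Theorem 1 is tight up to constant factors and that Theorem 2 has no planar analogue.

**Theorem 3** *The support of any feasible fractional solution of value $s$ contains a set $U$ with the following guarantees.*

*(a) In any metric space, given $0<\delta\le1$: $\mathrm{cost}(U)\le(1+\delta)D$ and $|U|\le(\ln(6/\delta)+3)s$.*

*(b) In $\mathbb R^d$ with $d$ fixed: $\mathrm{cost}(U)\le D$ and $|U|=O(s\log 2s)$.*

*(c) In $\mathbb R^2$: $\mathrm{cost}(U)\le D$ and $|U|=O(s)$.*

Theorem 3 combines standard tools, namely filtering [8], sampling [14], and $\epsilon$-nets [5,11]. Bounds of type (a) are known; see [10] for $k$-means. Our main contribution is the lower bounds.

The theorems also apply to the common variant in which medians must come from a prescribed set of candidates; for the lower bounds, let that set be $S$. In this variant they bound the integrality gap itself. In $\mathbb R^4$, the best $\beta s$ medians can cost $1+e^{-O(\beta)}$ times as much as $s$ fractional medians. Gaps of this order are known for general metrics from set cover instances [4,7]. The Euclidean versions of those instances that we know of, such as [2], use a dimension that grows with the instance. Young [15] matches the fractional cost with $(1+2\ln(n/s))s$ medians for arbitrary distances. Theorem 1 shows that, with prescribed candidates, this is optimal up to a constant factor even in $\mathbb R^4$.

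The closest earlier constructions are lower bounds for $\epsilon$-nets: those of Alon [1] and Pach and Tardos [12], the optimal bound for lines in the plane by Hoshen and Samotij [6], and the recent bound for balls in $\mathbb R^3$ [16]. Lemma 1 below is a balanced variant of the result of [6]. We prove it in the form we need and claim no new bound for nets. Placing a client at the center of a sphere through chosen candidates is an idea used in [3] for lower bounds on running time.

A lower bound for nets does not by itself give Theorem 1 or 2, for two reasons. First, extra medians bring most vertices closer to a median, and these savings can pay for the balls that are missed. We need balls whose points are almost equidistant from the center. Second, every vertex is an eligible median, so the linear program must be made to choose the bad support by itself, without creating further savings. We meet both requirements by putting the support on a very thin cylinder.

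## 2 Four-Dimensional Euclidean Space

This section proves Theorem 1. Only its last lemma depends on the dimension. The relaxation minimizes $\sum_j y_j$ subject to

$$\sum_{i,j}c_{ij}x_{ij}\le D,\qquad \sum_jx_{ij}=1\quad(i\in V),\qquad 0\le x_{ij}\le y_j\le1\quad(i,j\in V).$$

We call $y_j$ the *mass* at $j$, and write $\mu_i(r)$ for the mass within distance $r$ of $i$. If the total mass is at least 1, the cheapest assignment of $i$ uses the nearest unit of mass and costs

$$C_i(y)=\int_0^\infty(1-\mu_i(r))^+\,dr.\tag{1}$$

Put $\mathrm{cost}(y)=\sum_iC_i(y)$. We allow several vertices at one location for now, and remove this convenience at the end of the section.

Given $\beta$, set

$$t=8\beta,\qquad \gamma=1/3000,\qquad m=t/\gamma,\qquad \Delta=12000\cdot3^{17t}.$$

A *line system* consists of a set $X$, partitioned into $s_0$ *blocks* of $m$ points each, and a family $\mathcal L$ of subsets called *lines*, subject to these rules:

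(L1) Each line has $16m$ points, at most one in each block.

(L2) Two lines share at most one point.

(L3) Each point is on at most $\Delta$ lines, and all but at most $\gamma|X|$ points are on exactly $\Delta$ lines.

Counting incidences gives $|\mathcal L|\le s_0\Delta/16$.

Let $M\ge\max\{10^5,|X|,|\mathcal L|\}$ be an integer. A *drawing of size $M$ in $\mathbb R^d$* gives each point $p$ an integer $\xi_p$ and a unit vector $u_p\in\mathbb R^{d-1}$. It gives each line $\ell$ two reals $b_\ell,g_\ell$ and a vector $v_\ell\in\mathbb R^{d-1}$. Writing

$$F_\ell(p)=(\xi_p-b_\ell)^2-2v_\ell\cdot u_p,$$

we require the following:

(D1) We have $\xi_p=\xi_{p'}$ exactly when $p$ and $p'$ are in the same block.

(D2) We have $|\xi_p|,|b_\ell|\le M$, $\ 1\le|v_\ell|\le M$, and $1/2\le g_\ell\le M$.

(D3) For $p\in\ell$, the difference $F_\ell(p')-F_\ell(p)$ is at most $g_\ell/(64|\mathcal L|)$ if $p'\in\ell$, and at least $g_\ell$ if $p'\notin\ell$.

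Any such drawing yields an instance in $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$:

**Construction C**

1. Choose $P\subseteq X$ with $t$ points in each block, as in Lemma 1 below. Call a line *rich* if it contains at least $t$ points of $P$. Set $\rho=M^{-6}$, $W=M^{11}$, and $\Lambda=4M^7$.

2. For each $p\in P$, put one vertex, called a *site*, at $(\xi_p,\rho u_p)$.

3. For each block, with common value $\xi$, put $W$ vertices at $(\xi-\frac1{10},0)$ and $W$ vertices at $(\xi+\frac1{10},0)$. These are its *poles*. The sites and poles of a block form a *cell*.

4. For each rich line $\ell$, put $w_\ell=\lceil64M|v_\ell|/g_\ell\rceil$ vertices, called *probes*, at $(b_\ell,v_\ell/\rho)$.

5. Take $k$ translated copies of this configuration, at distance at least $2\Lambda$ from one another. Let $s=ks_0$ be the number of cells.

6. Let $D$ be the minimum of $\mathrm{cost}(y)$ over all $y\in[0,1]^V$ of total mass $s$.

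The poles force one unit of mass into every cell. They are almost indifferent, in total, to where it lies in the cell, and the sites break the tie in their own favor. A pole is equidistant from all sites of its cell, so it gains nothing when more of those sites are opened. The probes then detect any rich line that contains no median.

We record some estimates. Each copy has diameter at most $\Lambda$. Each cell has diameter $1/5$ and is at distance at least $4/5$ from all other vertices. The distance from a pole to a site of its cell is

$$r_0=\sqrt{1/100+\rho^2},\qquad 1/10<r_0\le1/10+5\rho^2.$$

By (D2), $w_\ell\le128M|v_\ell|/g_\ell\le256M^2$. A copy therefore has at most $257M^3$ sites and probes, and

$$257M^3\Lambda<W/10.\tag{2}$$

We analyze the construction in six lemmas.

**Lemma 1** *Every line system has a set $P$ with exactly $t$ points in each block such that no subset of $P$ of size at most $|P|/4$ meets all rich lines.*

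*Proof:* Put $N=ts_0=\gamma|X|$ and $q=(1-\gamma)^{16m-1}\ge e^{-17t}$. Form a random set $Q$ by choosing $t$ points from each block, uniformly and independently across blocks. For every $T\subseteq X$,

$$\Pr[T\subseteq Q]\le\gamma^{|T|},\qquad \Pr[T\cap Q=\emptyset]\le(1-\gamma)^{|T|},\tag{3}$$

with equality if $T$ has at most one point in each block. Let $\mathcal F(Q)$ be the family of lines disjoint from $Q$. Let $Z(Q)$ be the set of points that are on fewer than $\Delta q/2$ lines of $\mathcal F(Q)$. By (3), $\mathbf E|\mathcal F(Q)|\le s_0\Delta q/16$.

Consider a point $z$ on exactly $\Delta$ lines, and let $Y$ count the lines $\ell\ni z$ for which $\ell\setminus\{z\}$ misses $Q$. Then $\mathbf EY=\Delta q$. The sets $\ell\setminus\{z\}$ are disjoint by (L2), so (3) shows that the covariances are nonpositive and $\mathrm{Var}\,Y\le\Delta q$. Chebyshev's inequality gives

$$\Pr[Y<\Delta q/2]\le4/(\Delta q)\le\gamma.$$

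If $z\in Z(Q)$, then $z\in Q$ or $Y<\Delta q/2$. Together with (L3), this gives $\mathbf E|Z(Q)|\le3\gamma|X|=3N$. By Markov's inequality, with probability at least $1/2$ we have both

$$|\mathcal F(Q)|\le s_0\Delta q/4\qquad\text{and}\qquad|Z(Q)|\le12N.$$

Call such an outcome *typical*.

Suppose the lemma fails. Then every typical $P$ contains a set $B(P)$ of exactly $h=N/4$ points that meets all lines rich for $P$. For each set $B$ arising in this way, fix one typical outcome $Q_B\supseteq B$.

Let $P$ be typical and let $B=B(P)$. Each line of $\mathcal F(Q_B)$ misses $B$, so it has fewer than $t$ points of $P$. Counting incidences between these lines and $P$ gives

$$|P\setminus Z(Q_B)|\cdot\Delta q/2\le t\,s_0\Delta q/4.$$

Hence at least $N/2$ points of $P$ are in $Z(Q_B)$. It follows that $P$ contains $B\cup T$ for some $T\subseteq Z(Q_B)\setminus B$ of size $h$. By (3) and a union bound over the pairs $(B,T)$, the probability of a typical outcome is at most

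$$\binom{|X|}{h}\binom{12N}{h}\gamma^{2h}\le(4e)^h(48e\gamma)^h=\left(\frac{192e^2}{3000}\right)^h<\frac12.$$

This is a contradiction. □

Within one copy, write $c(\ell,z)$ for the distance from the probes of a rich line $\ell$ to a vertex $z$. Put $d_\ell=\min_{p\in P\cap\ell}c(\ell,p)$.

**Lemma 2** *Within one copy, the following hold for every rich line $\ell$.*

*(a) For a site $p\in\ell$, we have $w_\ell(c(\ell,p)-d_\ell)\le2M\rho/|\mathcal L|$.*

*(b) For a site $p\notin\ell$, we have $w_\ell(c(\ell,p)-d_\ell)\ge16M\rho$.*

*(c) For a pole $z$ and a site $p$ in the same cell, we have $|c(\ell,z)-c(\ell,p)|\le3M\rho$.*

*Proof:* The distance from a probe of $\ell$ to a site or pole differs from $|v_\ell|/\rho$ by at most $2M+2$. It thus lies between $|v_\ell|/(2\rho)$ and $2|v_\ell|/\rho$. Any two such distances $c\ge c'$ satisfy

$$\frac{\rho}{4|v_\ell|}(c^2-c'^2)\le c-c'\le\frac{\rho}{|v_\ell|}(c^2-c'^2).\tag{4}$$

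For a site $p$, we have $c(\ell,p)^2=F_\ell(p)+|v_\ell|^2/\rho^2+\rho^2$. Parts (a) and (b) now follow from (4), (D3), and $64M\le w_\ell g_\ell/|v_\ell|\le128M$. For (c), the difference

$$c(\ell,z)^2-c(\ell,p)^2=\pm(\xi_p-b_\ell)/5+1/100+2v_\ell\cdot u_p-\rho^2$$

has absolute value at most $3M$, and (4) applies again. □

**Lemma 3** *Every $y$ attaining the minimum in Step 6 has mass exactly 1 in each cell and vanishes outside the sites.*

*Proof:* Let $y$ have total mass $s$ and violate the conclusion. We find a cheaper vector $y'$ of the same total mass.

*Case 1: Some cell has mass less than 1.* Let $\theta>0$ be the total deficit of such cells. Since there are $s$ cells, $\theta$ equals the total excess of the other cells plus the mass on probes. Form $y'$ by deleting the excess and the mass on probes, and by adding each cell's deficit to one of its sites. Every cell now has mass 1, so $y'\in[0,1]^V$. Let $\mu'_i$ refer to $y'$.

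For a pole $i$, the integrand in (1) for $y'$ vanishes when $r\ge1/5$. If its cell had excess $\alpha\ge0$, then $\mu_i'\ge\mu_i-\alpha$ on $[0,1/5]$, so its cost rises by at most $\alpha/5$. If its cell had deficit $\alpha$, then $\mu_i'\ge\mu_i$ on $[0,1/5]$ and $1-\mu_i=\alpha$ on $[1/5,4/5)$, so its cost falls by at least $3\alpha/5$. Together the poles save at least

$$2W(3\theta/5-\theta/5)=4W\theta/5.$$

Now let $i$ be a site or probe in a copy from which mass $\theta'$ was deleted. We have $\mu_i'\ge\mu_i-\theta'$ on $[0,\Lambda]$, and $\mu_i'(\Lambda)\ge1$. Its cost therefore rises by at most $\Lambda\theta'$. The amounts $\theta'$ sum to $\theta$ over the copies, so by (2) all sites and probes together lose less than $W\theta/10$. Hence $y'$ is cheaper.

*Case 2: No cell has mass less than 1.* Then every cell has mass exactly 1, the probes have none, and some pole has mass $\alpha>0$. Move this mass to a site in the same cell. Before and after the move, each site and pole is served within its cell, and each probe within its copy.

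The poles of the affected cell lose $W\alpha(2r_0-1/5)\le10W\rho^2\alpha=10\alpha/M$ in total. By Lemma 2(c), the probes lose at most $256M^3\cdot3M\rho\alpha\le\alpha/M$. Each site of the cell saves at least $(r_0-2\rho)\alpha\ge\alpha/20$. Since $11/M<1/20$, the cost falls. □

**Lemma 4** *The relaxation with bound $D$ has optimal value $s$. The set $S$ consists of sites and meets every cell.*

*Proof:* Step 6 provides a feasible solution of value $s$. Suppose some feasible $y$ had smaller value. There are more than $s$ poles, so we could add mass at poles until the total is $s$. This does not raise the cost, and so it produces a minimizer in Step 6 that contradicts Lemma 3. The optimal vectors $y$ are therefore exactly the minimizers in Step 6, and Lemma 3 describes their supports. □

**Lemma 5** *Every set of at most $\beta s$ sites has cost greater than $(1+M^{-17})D$. Every set consisting of one site per cell and one pole per copy has cost less than $D$.*

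*Proof:* By Lemma 3, a minimizer in Step 6 charges exactly $r_0$ to each pole and at most $\Lambda$ to every other vertex. By (2),

$$2sWr_0\le D\le2sWr_0+kW/10<kM^{12}.\tag{5}$$

With one site per cell and one pole per copy, $W$ poles in each copy pay nothing. The cost of a copy is then less than $(2s_0-1)Wr_0+W/10<2s_0Wr_0$. This proves the second assertion.

For the first, put

$$D_0=2sWr_0+k\sum_{\ell\text{ rich}}w_\ell d_\ell.$$

Give every site mass $1/t$. Each cell then has mass 1, and each rich line has mass at least 1 in every copy. Each site pays at most $2\rho$, and a copy has at most $M$ sites. With Lemma 2(a), this gives

$$D\le D_0+4kM\rho.\tag{6}$$

Let $U$ be a set of at most $\beta s=k|P|/8$ sites. Under $U$, every pole pays at least $r_0$, and every probe of $\ell$ pays at least $d_\ell$. At least $k/2$ copies contain at most $|P|/4$ members of $U$. By Lemma 1, each of these copies has a rich line $\ell$ containing no member of $U$.

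The probes of this line are served either by a site off $\ell$ in the same copy, or from another copy at distance at least $2\Lambda\ge d_\ell+\Lambda$. In both cases they pay at least $w_\ell d_\ell+16M\rho$ in total, using Lemma 2(b) in the first case. By (5) and (6),

$$\mathrm{cost}(U)\ge D_0+8kM\rho\ge D+4kM^{-5}>(1+M^{-17})D.\qquad\square$$

**Lemma 6** *Some line system with $s_0\ge2^\beta$ has a drawing of size $2^{O(\beta)}$ in $\mathbb R^4$.*

*Proof:* Let $s_0=512\Delta m/\gamma$ and

$$X=\{(\xi,\eta)\in\mathbb Z^2:\ 1\le\xi\le s_0,\ \ 1\le\eta\le16m,\ \ \xi\equiv\eta\ (\mathrm{mod}\ 16)\}.$$

A block consists of the $m$ points with a given $\xi$. The lines are those sets

$$\{(a\eta+b,\eta):1\le\eta\le16m\},\qquad a\in\{1,17,\ldots,16\Delta-15\},\quad b\in16\mathbb Z,$$

that are contained in $X$. Rules (L1) and (L2) are immediate. Each point lies on at most one line for each $a$, and on exactly one if $256\Delta m<\xi\le s_0-256\Delta m$. This gives (L3). Note that $\xi,\eta,a,|b|\le s_0$ and $|X|,|\mathcal L|\le s_0^2$.

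We arrange for $F_\ell$ to approximate $(\xi-a\eta-b)^2$ up to an additive constant. Let $\sigma=s_0^{-5}$. For $p=(\xi,\eta)$, put

$$\xi_p=\xi,\qquad u_p=(\sigma\eta,\ \sigma^2\xi\eta,\ \omega),\qquad \omega=\sqrt{1-\zeta},\qquad \zeta=\sigma^2\eta^2+\sigma^4\xi^2\eta^2.$$

We have $0\le1-\omega\le\zeta\le2\sigma^2s_0^2$ and $2(1-\omega)=\zeta+(1-\omega)^2$. Consequently

$$2(1-\omega)/\sigma^2=\eta^2+\epsilon_p,\qquad 0\le\epsilon_p\le5\sigma^2s_0^4.$$

For the line $\ell$ with parameters $a$ and $b$, put

$$b_\ell=b,\qquad g_\ell=1/2,\qquad v_\ell=(-ab/\sigma,\ a/\sigma^2,\ a^2/\sigma^2).$$

Then

$$\begin{aligned}F_\ell(p)&=(\xi-b)^2+2ab\eta-2a\xi\eta+a^2(\eta^2+\epsilon_p)-2a^2/\sigma^2\\&=(\xi-a\eta-b)^2+a^2\epsilon_p-2a^2/\sigma^2.\end{aligned}$$

The first term is 0 on $\ell$ and at least 1 elsewhere. The second lies between 0 and $5s_0^{-4}\le1/(128|\mathcal L|)$. The third does not depend on $p$. Thus (D3) holds. Rule (D1) is clear. Since $1\le|v_\ell|\le3s_0^{12}$, rule (D2) holds with $M=s_0^{13}=2^{O(\beta)}$. □

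To obtain Theorem 1, apply Construction C to the drawing of Lemma 6. The instance has at most $k(2s_0W+257M^3)\le kM^{17}$ vertices, and $M^{17}\le\kappa^\beta$ for a suitable absolute constant $\kappa$. By Lemma 4, its fractional optimum is $s=ks_0$, and $S$ is a set of sites meeting every cell. Lemma 5 now gives both (a) and (b).

The vertices can also be made distinct. Step 6 minimizes a linear function over a polytope of pairs $(x,y)$ that does not depend on the distances. Extreme points that violate the conclusion of Lemma 3 are strictly suboptimal, and they remain so after a sufficiently small displacement of the vertices. That conclusion is preserved by convex combinations, so Lemmas 3 and 4 still hold, with $D$ redefined by Step 6. Lemma 5 consists of finitely many strict inequalities and also persists.

## 3 Three-Dimensional Euclidean Space

For Theorem 2 we need a drawing in which the vectors $u_p$ lie on a circle. We use digit reversal, a device familiar from constructions for axis-parallel rectangles such as [12].

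Keep $t$, $m$, and $\Delta$ as before. Let $X$ consist of the integer sequences $p=(p_0,p_1,\ldots,p_\Delta)$ with $0\le p_0<m$ and $0\le p_i<16m$ for $i\ge1$. A block is obtained by varying $p_0$ and fixing the other digits. A line is obtained by varying one digit $p_i$ with $i\ge1$ and fixing the others. This is a line system with $s_0=(16m)^\Delta\ge2^\beta$ and $|\mathcal L|=s_0\Delta/16$.

Let $K=1024m|\mathcal L|$, and put

$$\xi_p=\sum_{j=1}^\Delta p_jK^j,\qquad \phi_p=\sum_{j=0}^\Delta p_jK^{-j-1},\qquad u_p=(\cos\phi_p,\sin\phi_p).$$

Since $K-1\ge32m$, a difference of two such sums has absolute value at least half the place value of its leading nonzero digit. In particular, (D1) holds. The angles lie in $[0,1)$, so

$$\tfrac12|\phi_p-\phi_{p'}|\le|u_p-u_{p'}|\le|\phi_p-\phi_{p'}|.$$

For a line $\ell$ on which digit $i$ varies, choose $o\in\ell$ and put

$$b_\ell=\xi_o,\qquad g_\ell=K^{2i+2}/32,\qquad v_\ell=K^{4i+2}u_o.$$

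Up to an additive constant, $F_\ell(p)$ equals

$$G(p)=(\xi_p-\xi_o)^2+K^{4i+2}|u_p-u_o|^2.$$

We estimate $G(p)$ according to where $p$ differs from $o$.

*Case 1: $p\in\ell$.* Then $|\xi_p-\xi_o|\le16mK^i$ and $|u_p-u_o|\le16mK^{-i-1}$. Hence

$$0\le G(p)\le512m^2K^{2i}\le g_\ell/(64|\mathcal L|).$$

*Case 2: $p_j\ne o_j$ for some $j>i$.* Then $|\xi_p-\xi_o|\ge K^{i+1}/2$, so $G(p)\ge2g_\ell$.

*Case 3: $p_j\ne o_j$ for some $j<i$.* Then $|u_p-u_o|\ge K^{-i}/4$, so $G(p)\ge K^{2i+2}/16=2g_\ell$.

These estimates give (D3). Rule (D2) holds with $M=K^{4\Delta+2}$, which also exceeds $10^5$, $|X|$, and $|\mathcal L|$. Since $\log M=O(\Delta^2\log m)=2^{O(\beta)}$, we have $M^{17}\le2^{\kappa^\beta}$ for a suitable absolute constant $\kappa$. Construction C and Lemmas 4 and 5 now yield Theorem 2 exactly as they yielded Theorem 1.

## 4 Metric Spaces and the Plane

It remains to prove Theorem 3. Fix a feasible $y$ of total mass $s\ge1$, and write $C_i=C_i(y)$, so that $\sum_iC_i\le D$.

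In each part we begin with a nonempty subset $U_0$ of the support. We form $U$ by adding $\lceil\lambda s\rceil$ independent samples from the distribution $y/s$. All samples miss a ball of mass $\mu$ with probability at most $e^{-\lambda\mu}$. If $R_i$ is the distance from $i$ to $U_0$, then

$$\mathbf E\min_{j\in U}c_{ij}\le\int_0^{R_i}e^{-\lambda\mu_i(r)}\,dr.\tag{7}$$

For (a), we choose $U_0$ by the filtering method of [8]. Let $V_i$ be the part of the support within distance $2C_i$ of $i$. By Markov's inequality, it has mass at least $1/2$. Scan the vertices by nondecreasing $C_i$, and keep $V_i$ if it is disjoint from the sets kept earlier. Put one member of each kept set into $U_0$. Then $|U_0|\le2s$. Each $V_i$ meets a kept set $V_{i'}$ with $C_{i'}\le C_i$, so $R_i\le2C_i+4C_{i'}\le6C_i$.

By convexity, $e^{-\lambda\mu}\le(1-\mu)^++e^{-\lambda}$ for all $\mu\ge0$. By (1), the right side of (7) is therefore at most $(1+6e^{-\lambda})C_i$. With $\lambda=\ln(6/\delta)$, some outcome has cost at most $(1+\delta)D$, and its size is at most $(\lambda+3)s$.

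For (b) and (c), we use two known results. An $\epsilon$-net of a finite point set is a subset that meets every ball containing at least an $\epsilon$ fraction of the points. For $\epsilon\le1/2$, there are nets of size $O(\epsilon^{-1}\log(1/\epsilon))$ in any fixed dimension [5], and of size $O(1/\epsilon)$ in the plane [11]. Both results extend to multisets, by separating repeated points slightly and enlarging the balls slightly.

Take $\lceil ny_j\rceil$ copies of each vertex $j$, which is at most $2ns$ points in all. A ball of mass at least $1/2$ contains at least $n/2$ of them. Hence a $1/(4s)$-net $U_0$ lies in the support and meets every such ball.

For $r<R_i$ we now have $\mu_i(r)<1/2$, and therefore $e^{-2\mu_i(r)}\le1-\mu_i(r)$. With $\lambda=2$, the right side of (7) is at most $C_i$. Some outcome thus has cost at most $D$ and size at most $|U_0|+\lceil2s\rceil$. This proves (b) and (c).

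## 5 Conclusions

Rounding within the support preserves the total distance with a constant factor more medians exactly in Euclidean dimensions one and two. From dimension four on, its dependence on the accuracy is $\Theta(\log(1/\delta))$, as in general metric spaces. The lower bounds do not restrict algorithms that may open any vertex; they show that this freedom, used in [8], can save an unbounded factor.

In dimension three we have only placed the worst-case factor between $\Omega(\log\log(1/\delta))$ and $O(\log(1/\delta))$. Its exact order remains open.
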